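\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Beyond Step Sizes and Momentum: A One-Third Law for Overshoot
in Overparameterized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
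In overparameterized least squares, weak directions shrink the signal, and
negative-shifted gradient descent undoes this by overshooting the ridgeless
fit. Long steps, momentum, and conjugate gradients overshoot as well. We ask
what fraction of the loss they can remove without the shift. The answer is two
thirds. In a Gaussian head--tail model whose $k$ diffuse spikes carry most of
the squared spectrum, the best run of $1\ll m\ll k$ non-vanishing steps has,
asymptotically, exactly one third of the ridgeless prediction loss. The
constant does not depend on the spike density or the noise level, and it is the
same for every fixed penalty that falls short of the implicit floor. The lower
bound allows every parameter to be tuned on the test loss. On broad heads it
extends to all step sizes and to short runs. The cause is a sharp inequality
for polynomials with real, bounded zeros: at high degree they capture exactly
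two thirds of the energy of any $L^2$ target. We also locate the end of the
obstruction. Consistency takes $(1+o(1))k$ iterations with a shift below the
floor, whereas logarithmically many suffice at the floor.
\end{abstract}

\section{Introduction}

A long tail of weak features adds nearly a constant $a$, the \emph{floor}, to
every eigenvalue of the sample Gram matrix. The interpolator then treats the
strong features as if they carried a ridge penalty of size $a$, and a negative
penalty can improve prediction \citep{kobak,tb}. \citet{zhao} turns this into
an algorithm. Negative-shifted gradient descent (NS-GD) is early-stopped
descent on
\[
\mathcal L_\nu(\beta)=\frac1{2n}\|y-X\beta\|_2^2-\frac\nu2\|\beta\|_2^2 .
\]
At $\nu=a$ its risk vanishes in Gaussian head--tail models where positive ridge
and ordinary gradient flow retain a constant bias.

Those comparators fail because their spectral filters never exceed one. Many
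ordinary optimizers have no such limit. Indeed, \citet{zhao} observes that one
long unshifted step recovers a common spike, and leaves open the comparison
with over-relaxed gradient descent. We ask a quantitative question about a
larger class.
\begin{quote}
\emph{If the penalty is fixed and the optimizer is free, what fraction of the
implicit bias can be removed?}
\end{quote}

The answer comes from the zeros of the optimizer's residual polynomial $r$.
They are real for every step-size schedule, for the usual momentum methods, and
for conjugate gradients. Put $b=a-\nu$. A spike of size $x$ appears in the Gram
matrix near $a+x$, and its coefficient is estimated with relative error close
to
\begin{equation}\label{eq:error}
\frac{b+x\,r(x+b)}{x+b}
=\frac b{x+b}\{1-P(x)\},
\qquad
P(x):=-\frac{x\,r(x+b)}b\quad(b\ne0).
\end{equation}
At $b=0$ the error is $r(x)$, so convergence on the head suffices. At $b\ne0$,
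convergence gives $P=0$ and leaves the bias $b/(x+b)$ of the ridge endpoint. To
do better, a polynomial with only real zeros must stay close to the constant
$1$. We prove that, once it has many zeros, it cannot improve on the profile
$\frac43\cos^2\theta$, whose mean squared distance from $1$ is $\frac13$.

\medskip\noindent\textbf{Positioning.}
We draw on three bodies of work. The first compares least-squares algorithms
instance by instance. \citet{wu} bound the bias of gradient descent from below
by a multiple of the ridgeless bias, for steps no larger than the reciprocal of
the top sample eigenvalue. \citet{kim} give matching bounds for stable gradient
descent and lower bounds for all monotone shrinkage filters. They note that
momentum methods generally lie outside that class. These bounds hold for
general covariances, up to constants, and exclude overshoot. Ours concern a
specific model, allow overshoot of any size, and identify the constant.

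The second studies filters that exceed one. \citet{ranade} show in a
single-spike model that good prediction can require overshooting the labels,
and that a large step supplies the overshoot. \citet{lecoiu} identify the
optimal filter for finitely many spikes. In the proportional regime,
\citet{lu} show that an unrestricted polynomial of degree $O(\log n)$
approaches an analytic oracle filter, while partial least squares generally
misses the best filter of its degree. Our obstruction applies to every
real-rooted method, whatever criterion tunes it.

The third is the theory of polynomials with real zeros. Their role in iterative
solvers is classical \citep{young,fischer}. So is the qualitative fact that
they cannot approximate a general function, which goes back to Laguerre and
P\'olya; see \citet{korevaar}. \citet{erdos} bound the area of a single arch by
two thirds of its enclosing rectangle, with the parabola extremal, and
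\citet{saff} bound integral means and coefficients by the supremum norm. Our
inequality is a mean-square bound over many arches and has a different
extremal. We are not aware of an earlier statement of it.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{A sharp inequality for real zeros.}
The squared distance from any $L^2$ target to the real-rooted polynomials of
high degree with bounded zeros tends to one third of its squared norm
(Theorem~\ref{thm:ineq} and Corollary~\ref{cor:universal}).
\item \textbf{The one-third law for prediction.}
The best long run has one third of the endpoint's realized loss, throughout the
range $1\ll m\ll k$ and under arbitrary data-dependent tuning
(Theorem~\ref{thm:main}).
\item \textbf{The exact consistency threshold.}
With a fixed shift below the floor, the loss can first vanish at $(1+o(1))k$
iterations (Theorem~\ref{thm:threshold}).
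\end{enumerate}

\noindent\textbf{Roadmap.}
Section~\ref{sec:geometry} gives the deterministic results,
Section~\ref{sec:gaussian} the random-design theorems, and
Section~\ref{sec:discussion} their limits. Proofs are in the appendices.

\section{Residual polynomials, loss, and real-zero geometry}
\label{sec:geometry}

Let $y=X\beta^\star+\varepsilon$ with $X\in\R^{n\times p}$ and population
covariance $\Sigma$. Write $K=XX^\top/n$, and let $\widehat\mu_1$ and
$\widehat\mu_{\min}^+$ be its largest and smallest nonzero eigenvalues. A real
polynomial $r$ with $r(0)=1$ defines the estimator
\begin{equation}\label{eq:estimator}
\widehat\beta_{\nu,r}=\frac1nX^\top h(K)y,
\qquad
h(\mu)=\frac{1-r(\mu-\nu)}{\mu-\nu}.
\end{equation}
Then $\nabla\mathcal L_\nu(\widehat\beta_{\nu,r})
=r(X^\top X/n-\nu I)\nabla\mathcal L_\nu(0)$, and the left side of
\eqref{eq:error} is $1-xh(a+x)$. The ridge endpoint
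$\widehat\beta_\nu^{\rm end}$ has $h(\mu)=1/(\mu-\nu)$. Negative $\nu$ is
ordinary weight decay. We measure the realized loss
$\Risk(\beta)=\|\beta-\beta^\star\|_\Sigma^2$, without averaging over the
noise, so that $r$ may depend on $y$.

\subsection{Standard optimizers have real zeros}

Let $\cP_m$ be the set of real polynomials of degree at most $m$ with $r(0)=1$
and only real zeros. Let $\cP_m(M)$ consist of those of degree exactly $m$ with
all zeros in $[-M,M]$. For gradient descent, $\cP_m(M)$ describes $m$ steps of
magnitude at least $1/M$, with no upper limit.

\begin{proposition}[Real-rooted optimizers]\label{prop:optimizers}
Started at zero and run for $m$ steps on $\mathcal L_\nu$, each method below
returns $\widehat\beta_{\nu,r}$ with $r\in\cP_m(M)$:
\begin{enumerate}
\item gradient descent with nonzero real steps $\eta_t$, where
$M=\max_t|\eta_t|^{-1}$;
\item heavy ball with steps $\eta_t>0$ and momenta $\gamma_t\ge0$, where
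$M=2\max_t(1+\gamma_t)/\eta_t$;
\item Nesterov's method with a constant step $\eta>0$ and momenta
$\gamma_t\ge0$, where $M=1/\eta$;
\item conjugate gradients up to termination, for $\nu<\widehat\mu_{\min}^+$,
where $M=\widehat\mu_1-\nu$.
\end{enumerate}
Concatenating such runs, with momentum reset between them, multiplies their
polynomials.
\end{proposition}

These facts are standard. They hold for each realization of the parameters, so
they cover line search and other adaptive step rules. The last item at $\nu=0$
is partial least squares.

\subsection{The one-third inequality}

For a real polynomial $P$, put $F_P(x)=\min\{(1-P(x))^2,1\}$.

\begin{theorem}[One-third inequality]\label{thm:ineq}
Let $P\not\equiv0$ be a real polynomial with only real zeros. Suppose that at
least $N\ge2$ of them, counted with multiplicity, lie within distance $\Delta$
of every point of $[s,t]$. Then
\[
\int_s^tF_P(x)\,dx\ \ge\ \frac{t-s}3-\frac{12\Delta}{\sqrt N}.
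\]
\end{theorem}

The constant $1/3$ is attained in the limit, whatever the target.

\begin{corollary}[Two thirds of every target]\label{cor:universal}
Let $J\subset(0,M)$ be a compact interval, let $W\ge0$ be continuous on $J$,
and let $g\in L^2(J,W)$ be real. Then
\[
\lim_{m\to\infty}\ \inf_{r\in\cP_m(M)}\int_J(g-r)^2W=\frac13\int_Jg^2W .
\]
\end{corollary}

Some condition on the zeros is needed, since a linear function is nearly
constant on a narrow interval. That is how one step recovers a common spike.
The condition can be dropped when the weight spreads over many scales.

\begin{proposition}[Broad weights]\label{prop:broad}
Let $W$ be a continuous unimodal probability density on a compact subinterval
of $(0,\infty)$, with $xW(x)\le1/L$ for some $L\ge1$. Every real polynomial
$P\not\equiv0$ with only real zeros and $P(0)=0$ satisfies
\[
\int F_PW\ \ge\ \frac13-\frac{48}{\sqrt L}.
\]
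\end{proposition}

\noindent\textbf{An isotropic example.}
The same constant appears without a spectral gap. Take $\Sigma=I$, Gaussian
design, $\|\beta^\star\|_2=1$, noise variance $\sigma^2$, $p/n\to\gamma>1$, and
$\nu=0$. Let $\pi_\gamma$ be the Marchenko--Pastur limit of the spectrum of
$K$. For fixed $r$, rotation invariance gives
\[
\E\Risk(\widehat\beta_{0,r})\longrightarrow
1-\frac1\gamma+\int\left\{\frac{r(\mu)^2}\gamma
+\frac{\sigma^2(1-r(\mu))^2}\mu\right\}\pi_\gamma(d\mu).
\]
The integrand is a quadratic in $r(\mu)$, minimized by the optimal ridge
residual $g(\mu)=\gamma\sigma^2/(\mu+\gamma\sigma^2)$. Complete the square and
apply Corollary~\ref{cor:universal} with $M>(1+\sqrt\gamma)^2$. As
$m\to\infty$, the best limiting risk over $\cP_m(M)$ tends to
$\frac23R_{\rm ridge}+\frac13R_{\rm ridgeless}$, where these two risks are the
values of the display at $r=g$ and $r=0$.

\section{Gaussian head--tail models: the plateau and its end}
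\label{sec:gaussian}

\noindent\textbf{Shared framework.}
We use the heterogeneous-head model of \citet{zhao} with a growing, generic
head. Let $X=Z\Sigma^{1/2}$, where $Z$ has independent standard Gaussian
entries and $\Sigma=\operatorname{diag}(\lambda_1,\ldots,\lambda_p)$. Put
\[
S_k=\sum_{j>k}\lambda_j^2,\qquad w=\sqrt{S_k/n},\qquad
\delta=w+\sqrt{k/n}.
\]

\begin{assumption}[Diffuse head]\label{ass:model}
Fix $a>0$, $\sigma>0$, and a continuous positive probability density $\rho$ on
$I=[\lambda_-,\lambda_+]\subset(0,\infty)$. The unordered spikes
$\lambda_1,\ldots,\lambda_k$ are i.i.d.\ with density $\rho$. The signal has
head $\beta_H^\star\sim N(0,I_k/k)$ and zero tail, and
$\varepsilon\sim N(0,\sigma^2I_n)$. The spikes, signal, noise, and $Z$ are
independent. The tail eigenvalues are deterministic, and
\[
\sum_{j>k}\lambda_j=na,\qquad \max_{j>k}\lambda_j=o(w),\qquad
k\to\infty,\qquad\delta\to0 .
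\]
\end{assumption}

A flat tail of trace $na$ and dimension much larger than $n$ qualifies. Define
the oracle losses
\[
R_m^\star(\nu)=\inf_{r\in\cP_m}\Risk(\widehat\beta_{\nu,r}),
\qquad
R_m^M(\nu)=\inf_{r\in\cP_m(M)}\Risk(\widehat\beta_{\nu,r}).
\]
Both infima are taken after seeing $X$, $y$, $\Sigma$, and $\beta^\star$.

\subsection{Case I: Sublinear horizons}

For $\nu<a$ and $b=a-\nu$, set
\[
B_\nu=\int_I\frac{b^2x}{(x+b)^2}\rho(x)\,dx,
\qquad
W_\nu(x)=\frac{b^2x\rho(x)}{B_\nu(x+b)^2}.
\]
The density $W_\nu$ describes how the endpoint's bias is spread over the head.

\begin{theorem}[One-third law]\label{thm:main}
Suppose that Assumption~\ref{ass:model} holds and $S_k=o(k)$. Fix $\nu<a$ and
$M>\lambda_++a-\nu$, and let $m_n\le m_n'$ be integers with $m_n\to\infty$ and
$m_n'=o(k)$.
\begin{enumerate}
\item[(a)] In probability,
\[
\Risk(\widehat\beta_\nu^{\rm end})\longrightarrow B_\nu,
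\qquad
\min_{m_n\le m\le m_n'}R_m^M(\nu)\longrightarrow\frac{B_\nu}3 .
\]
For every $\epsilon>0$, gradient descent with a deterministic schedule of $m_n$
positive steps has loss at most $B_\nu/3+\epsilon+o_\PP(1)$.
\item[(b)] If $W_\nu$ is unimodal and $xW_\nu(x)\le1/L$ with $L\ge1$, then the
oracle over all step sizes and all lengths up to $m_n'$ satisfies
\[
\left(\frac13-\frac{48}{\sqrt L}\right)B_\nu-o_\PP(1)
\le R_{m_n'}^\star(\nu)\le\frac{B_\nu}3+o_\PP(1).
\]
\end{enumerate}
\end{theorem}

Thus momentum, conjugate directions, and access to the test loss add nothing to
a well-chosen fixed schedule in the limit of part~(a). For an instance of
part~(b), take $\rho(x)\propto x^{-2}$, which gives every octave the same
prediction energy, and $b\ge\lambda_+$. Then $W_\nu$ is decreasing and one may
take $L=\frac14\log(\lambda_+/\lambda_-)$.

\subsection{Case II: Linear horizons}

The next result shows when the obstruction ends. It does not need $S_k=o(k)$.
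We write $Y_n=\Omega_\PP(1)$ if $1/Y_n$ is bounded in probability.

\begin{theorem}[One iteration per spike]\label{thm:threshold}
Suppose that Assumption~\ref{ass:model} holds.
\begin{enumerate}
\item[(a)] For every fixed $\gamma\in(0,1)$,
$\inf_{|\nu-a|\ge\gamma}R^\star_{\lfloor(1-\gamma)k\rfloor}(\nu)
=\Omega_\PP(1)$.
\item[(b)] For every fixed $\nu<a$, gradient descent with $k+o(k)$ positive
steps, chosen from $a$, $\nu$, $k$, $w$, and the eigenvalues of $K$, has loss
$O_\PP(k/n+w^2)$.
\item[(c)] At $\nu=a$, NS-GD with the constant step $1/\{2(\lambda_++2a)\}$ has
loss $O_\PP\{k/n+w^2\log^2(1/\delta)\}$ after $O(\log(1/\delta))$ steps.
\end{enumerate}
\end{theorem}

Part~(c) is included for comparison. It is the discrete counterpart of the
gradient-flow bound of \citet{zhao}, whose discretization uses at least of order
$1/w$ steps.

\medskip\noindent\textbf{A polynomial example.}
Take a flat tail of level $\asymp n^{-\zeta}$ and dimension
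$\asymp n^{1+\zeta}$, and let $k\asymp n^\kappa$ with
$0<1-\zeta<\kappa<1$. Both theorems apply. NS-GD reaches loss
$O_\PP(n^{\kappa-1})$ in $O(\log n)$ steps. Without the shift, the best run of
non-vanishing steps stays at one third of the ridgeless loss for all
$1\ll m\ll n^\kappa$, and consistency takes $(1+o(1))k$ steps.

\section{Discussion}\label{sec:discussion}

For minimizing a quadratic, step sizes alone achieve the accelerated rate
\citep{young}. For prediction, the desired residual is nonzero on the head, and
real zeros become a constraint. Shifting to the floor removes the constraint by
making the desired residual zero.

\medskip\noindent\textbf{Methods outside the class.}
Iterate averaging, negative momentum, a time-varying penalty, and output
rescaling can create non-real zeros. Stochastic and coordinatewise adaptive
methods are not of the form \eqref{eq:estimator}. Our lower bounds do not cover
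these methods.

\medskip\noindent\textbf{The extremal schedules.}
The schedule attaining one third uses each step of a Chebyshev-type schedule
twice, together with one exponentially long step. This schedule and the one in
Theorem~\ref{thm:threshold}(b) establish sharpness in exact arithmetic. We do
not propose them as practical algorithms.

\medskip\noindent\textbf{Remaining questions.}
The statistical results are asymptotic and use random spikes and a Gaussian
signal. The remainder in Proposition~\ref{prop:broad} is not optimized and is
informative only for very broad heads. We do not know whether $S_k=o(k)$ can be
dropped from Theorem~\ref{thm:main}, nor the limiting loss when $m/k$ tends to
a constant in $(0,1)$.

\appendix

\section{Optimizer recursions}

\begin{proof}[Proof of Proposition~\ref{prop:optimizers}]
Gradient descent has $r(z)=\prod_t(1-\eta_tz)$. For the momentum methods we may
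take $\gamma_0=0$. The heavy-ball update
$\beta_{t+1}=\beta_t-\eta_t\nabla\mathcal L_\nu(\beta_t)
+\gamma_t(\beta_t-\beta_{t-1})$ gives
\[
r_{t+1}=(1+\gamma_t-\eta_tz)r_t-\gamma_tr_{t-1}.
\]
So $r_m$ is a multiple of the characteristic polynomial of the tridiagonal
matrix with rows $(-\gamma_t,1+\gamma_t,-1)/\eta_t$. Opposite off-diagonal
entries have nonnegative products, so a symmetric matrix has the same
characteristic polynomial. The absolute row sums bound its zeros.

For Nesterov's method,
$r_{t+1}=(1-\eta z)\{(1+\gamma_t)r_t-\gamma_tr_{t-1}\}$. Substituting
$1-\eta z=s^2$ and $r_t=s^tq_t(s)$ gives
$q_{t+1}=(1+\gamma_t)sq_t-\gamma_tq_{t-1}$. By the same matrix argument the
zeros of $q_m$ lie in $[-1,1]$, so those of $r_m$ lie in $[0,1/\eta]$.

Conjugate-gradient residuals are orthogonal polynomials for a positive measure
on the row-space spectrum of the Hessian. Their zeros therefore lie in its
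convex hull \citep{fischer}. Finally, each run multiplies the current gradient
by its polynomial in the Hessian, which proves the last claim.
\end{proof}

\section{Proofs of the real-zero inequalities}

\subsection{The lower bound}

The proof bounds the loss from below by the real part of a Stieltjes transform,
and then integrates around a half-strip.

\begin{lemma}[Stieltjes minorant]\label{lem:psi}
There is a bounded function $\tau\ge0$ on $[0,4/3]$ whose transform
\[
\Psi(v)=\int_0^{4/3}\frac{\tau(c)}{c-v}\,dc,
\qquad v\in\mathbb C\setminus[0,4/3],
\]
has the following properties: $|\Psi(v)|\le1/|v|$; $\Re\Psi$ extends
continuously to $\mathbb C$; and
\begin{equation}\label{eq:minorant}
\Re\Psi(v)\le\min\{(1-v)^2,1\}-\tfrac13\qquad(v\in\R).
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau(c)=\frac4{9\pi}(1-s)\sqrt{1-s^2}$ with $s=\frac32c-1$. Write
$u=\frac32v-1=(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$. The semicircle transforms
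\[
\frac1\pi\int_{-1}^1\frac{\sqrt{1-s^2}}{u-s}\,ds=\zeta,
\qquad
\frac1\pi\int_{-1}^1\frac{s\sqrt{1-s^2}}{u-s}\,ds=u\zeta-\frac12
=\frac{\zeta^2}2
\]
give $\Psi=(2\zeta^2-4\zeta)/9$. Hence $|\Psi|\le2/3$. Since
$v=(1+\zeta)^2/(3\zeta)$, also
$|v\Psi|=\frac2{27}|1+\zeta|^2|\zeta-2|\le8/9$.

As $v$ approaches a point of $[0,4/3]$, $\zeta$ approaches one of two conjugate
points of the unit circle. At both, $\Re\Psi=(4u^2-4u-2)/9=(1-v)^2-\frac13$.
This gives the continuous extension. For real $|u|>1$,
\[
(1-v)^2-\tfrac13-\Psi(v)=\tfrac29(\zeta^{-1}-\zeta)(u-1)\ge0,
\]
because both factors have the sign of $u$. Together with $|\Psi|\le2/3$, this
proves \eqref{eq:minorant}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Where $P\le2/5$ we have $F_P>1/3$. We may therefore shrink the interval and
assume that $s<t$ and $P(s),P(t)\ge2/5$. Let $\omega_j$ be the zeros of $P$.
For $x\in[s,t]$ with $P(x)\ne0$, Bernoulli's inequality gives
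\[
\frac{|P(x+iy)|}{|P(x)|}
=\prod_j\left(1+\frac{y^2}{(x-\omega_j)^2}\right)^{1/2}
\ge1+\frac{Ny^2}{2\Delta^2},
\]
and so
\begin{equation}\label{eq:vertical}
\int_0^\infty\frac{dy}{|P(x+iy)|}\le\frac{\pi\Delta}{\sqrt{2N}\,|P(x)|}.
\end{equation}

Suppose first that $P'(s)P'(t)\ne0$. For $\epsilon>0$, let $\Gamma$ be the
positively oriented boundary of the half-strip
$\{s<\Re z<t,\ \Im z>\epsilon\}$. On each of its three sides, $\Im P$ is a
nonzero polynomial in the real parameter. On the vertical sides this follows
from $P'\ne0$, and on the horizontal side from the leading term of $P$. Thus
$P(\Gamma)$ meets $\R$ in finitely many points.

Fix $c>0$ outside that finite set. In the upper half-plane,
$P'/P=\sum_j(z-\omega_j)^{-1}$ has negative imaginary part. Hence the solutions
$z_l$ of $P(z)=c$ in the half-strip are simple, and $\Im(P/P')(z_l)>0$. Since
$\deg P\ge2$, the residue theorem applies and gives
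\begin{equation}\label{eq:residue}
\Re\int_\Gamma\frac{dz}{c-P(z)}
=\Re\left\{-\frac{2\pi i}c\sum_l\frac{P(z_l)}{P'(z_l)}\right\}
=\frac{2\pi}c\sum_l\Im\frac{P(z_l)}{P'(z_l)}\ \ge\ 0 .
\end{equation}

Integrate \eqref{eq:residue} against $\tau(c)\,dc$. Fubini's theorem applies,
because $\int\tau(c)|c-P(z)|^{-1}dc$ is $O(1+\log^+|\Im P(z)|^{-1})$ everywhere
and $O(|z|^{-2})$ at infinity. We obtain $\Re\int_\Gamma\Psi(P(z))\,dz\ge0$.
Bound the vertical sides by $|\Psi(v)|\le1/|v|$ and \eqref{eq:vertical}, and
let $\epsilon\downarrow0$:
\[
\int_s^t\Re\Psi(P(x))\,dx
\ge-\frac{\pi\Delta}{\sqrt{2N}}\left(\frac1{P(s)}+\frac1{P(t)}\right).
\]
Moving the endpoints slightly inward and using continuity removes the condition
on $P'$. The right side is at least
$-5\pi\Delta/\sqrt{2N}\ge-12\Delta/\sqrt N$. Now apply \eqref{eq:minorant}.
\end{proof}

\subsection{The extremal polynomials}

The construction squares the Bernstein--Szeg\H{o} polynomials
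\citep[Section~2.6]{szego}.

\begin{lemma}[Doubled schedules]\label{lem:extremal}
Let $0<s<M$, and let $G$ be a polynomial that is positive on $[s,M]$. Let $q$ be
a real polynomial with a simple zero at $0$ and all other zeros in $(0,M]$. For
all large $m$ with the parity of $\deg q$, there are $r_m\in\cP_m(M)$,
uniformly bounded on $[s,M]$, such that
\[
\int_s^M(qG-r_m)^2W\longrightarrow\frac13\int_s^M(qG)^2W
\]
for every bounded measurable $W$. If $q'(0)<0$, all zeros of $r_m$ are
positive.
\end{lemma}

\begin{proof}
Write $z=\frac{M+s}2-\frac{M-s}2\cos\theta$ for $\theta\in[0,\pi]$. By the
Fej\'er--Riesz theorem, $G(z)=|Q(e^{i\theta})|^2$ for a real polynomial
$Q(u)=\sum_lQ_lu^l$ with $Q(0)>0$ and no zeros in the closed unit disk. The
phase $\vartheta(\theta)=\Im\log Q(e^{i\theta})$ is continuous and vanishes at
$0$ and $\pi$. For $j>\deg Q$,
\[
\pi_j(z):=\sum_lQ_l\cos\{(j-l)\theta\}
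=\sqrt{G(z)}\cos\{j\theta-\vartheta(\theta)\}
\]
is a polynomial of degree $j$ in $z$. Its phase runs from $0$ to $j\pi$, so it
has $j$ zeros in $(s,M)$. The point $z=0$ corresponds to
$\cos\theta=(\kappa+\kappa^{-1})/2$ with $\kappa>1$. Therefore
$\pi_j(0)=\{\kappa^jQ(1/\kappa)+\kappa^{-j}Q(\kappa)\}/2\to\infty$.

For $m=2j+\deg q$, put
\[
r_m(z)=\frac43(z-\epsilon_j)\frac{q(z)}z\pi_j(z)^2,
\qquad
\epsilon_j=-\frac3{4q'(0)\pi_j(0)^2}\longrightarrow0 .
\]
Then $r_m(0)=1$ and the zeros are as claimed. Uniformly on $[s,M]$,
\[
qG-r_m=\tfrac13qG\,\{1-2\cos(2j\theta-2\vartheta)\}+o(1).
\]
Square this and apply the Riemann--Lebesgue lemma. The limiting factor is
$(1+2)/9=1/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Distance to a set is $1$-Lipschitz, so each bound needs to be proved only for a
dense set of targets. Let $g$ be a step function with nonzero values.

For the lower bound, approximate $W$ from below by a step function. On each
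interval where both step functions are constant, apply Theorem~\ref{thm:ineq}
to $P=r/g$ with $N=m$ and $\Delta=2M$.

For the upper bound, fix the parity of $m$. Choose $q$ with simple zeros at
$0$, at the sign changes of $g$, and also at $M$ if the parity requires it.
Choose its sign so that $g/q>0$ almost everywhere on $J$. Then $g/q$ is a limit
in $L^2(J,q^2W)$ of polynomials $G$ that are positive on $[\min J,M]$. So the
targets $qG$ of Lemma~\ref{lem:extremal} are dense.
\end{proof}

\subsection{Consequences of log-concavity}

The next two proofs use Laguerre's identity
$(\log|P|)''=-\sum_j(x-\omega_j)^{-2}$. They also use the fact that a real set
of measure greater than $2d$ contains three points with consecutive gaps at
least $d$.

\begin{proof}[Proof of Proposition~\ref{prop:broad}]
Let $0=\varrho_1\le\varrho_2\le\cdots$ be the moduli of the zeros, with
$\varrho_j=\infty$ for $j>\deg P$. Put $N=\lceil4L\rceil$.

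Let $x_*$ maximize $W$. For $0<v\le W(x_*)$, the set $\{W\ge v\}$ is an
interval $[s_v,t_v]$ containing $x_*$. Hence
$\int_0^{W(x_*)}t_v\,dv\le1+x_*W(x_*)\le2$. Apply Theorem~\ref{thm:ineq} to
$[s_v,t_v]\cap[\varrho_N,\infty)$ with $\Delta=2t_v$, and integrate over $v$:
\[
\int_{x\ge\varrho_N}(F_P-\tfrac13)W\ge-48/\sqrt N .
\]

For $j<N$, the function $\log|P|-\frac j4\log x$ is concave on
$(\varrho_j,\varrho_{j+1})$, since $j$ zeros lie within distance $2x$ of $x$.
Let $E_j$ be the part of this interval where $2/5\le P\le8/5$. Elsewhere on it,
$F_P>1/3$. Suppose that $\int_{E_j}dx/x>2d$ with $d=8/\sqrt j$. Then $E_j$
contains $x_0<x_1<x_2$ with both consecutive ratios at least $e^d$.

At $x_1$, the function $\log x$ exceeds its chord over $[x_0,x_2]$ by at least
$d\tanh(d/2)$, which is the excess when both ratios equal $e^d$. Since
$\tanh(d/2)\ge d/(2+d)$, the function $\log P$ exceeds its own chord by at
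least $jd^2/\{4(2+d)\}\ge1.6$. This is impossible, because $\log P$ varies by at
most $\log4$ on $E_j$. Thus $\int_{E_j}W\le16/(L\sqrt j)$, and
\[
\int_{x<\varrho_N}(F_P-\tfrac13)W\ge-\frac{32\sqrt N}{3L}.
\]
As $4L\le N\le5L$, each of the two deficits is at most $24/\sqrt L$.
\end{proof}

\begin{lemma}[The set of accurate recovery]\label{lem:level}
Let $P\not\equiv0$ be a real polynomial with only real zeros and $P(0)=0$, and
let $0<\epsilon\le1/2$. The set $\{x\in[0,t]:|1-P(x)|\le\epsilon\}$ is a union
of at most $\deg P$ intervals, of total length at most $6t\sqrt\epsilon$.
\end{lemma}

\begin{proof}
Between consecutive components lies a zero of $P'$, which gives the count. Cut
$[0,t]$ at the zeros of $P$. A piece of length $\ell$ begins at a zero, so
$(\log|P|)''\le-\ell^{-2}$ on it. Suppose that it contains three points of the
set with consecutive gaps at least $d$. Then $\log P$ exceeds its chord at the
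middle point by at least $d^2/(2\ell^2)$. Since $|\log P|\le2\epsilon$ on the
set, $d\le\ell\sqrt{8\epsilon}$. The piece therefore contributes length at most
$2\ell\sqrt{8\epsilon}\le6\ell\sqrt\epsilon$.
\end{proof}

\section{Proofs for the Gaussian model}

Assumption~\ref{ass:model} is in force and $n$ is large. Constants may depend on
the fixed parameters, and matrix errors are in operator norm. Put
\[
\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_k),\quad
\Phi=\frac{(z_1,\ldots,z_k)}{\sqrt n},\quad
E=\frac1n\sum_{j>k}\lambda_j(z_jz_j^\top-I_n),\quad
K_2=\frac1n\sum_{j>k}\lambda_j^2z_jz_j^\top,
\]
where $z_j$ is the $j$th column of $Z$. Then
$K-aI_n=\Phi\Lambda\Phi^\top+E$.

We use two standard bounds. For deterministic $\alpha_j\ge0$, with probability
at least $1-2e^{-n}$,
\[
\Bigl\|\frac1n\sum_j\alpha_j(z_jz_j^\top-I_n)\Bigr\|
\lesssim\Bigl(\frac1n\sum_j\alpha_j^2\Bigr)^{1/2}+\max_j\alpha_j
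\]
\citep[Appendix~E]{zhao}. Also, $\|\Phi^\top\Phi-I_k\|\lesssim\sqrt{k/n}$ with
probability at least $1-2e^{-k}$ \citep[Theorem~4.6.1]{vershynin}. Taking
$\alpha_j=\lambda_j$ and $\alpha_j=\lambda_j^2$ on the tail shows that, with
probability tending to one,
\begin{equation}\label{eq:event}
\|\Phi^\top\Phi-I_k\|\lesssim\delta,\qquad \|E\|\lesssim w,\qquad
\tfrac12w^2I_n\preceq K_2\preceq2w^2I_n .
\end{equation}
This event involves only $Z$. We condition on any $Z$ in it, and all estimates
are uniform in that choice.

By Weyl's inequality, for every value of the spikes, the top $k$ eigenvalues
$x_1,\ldots,x_k$ of $K-aI_n$ lie in
$I^+=[\lambda_--C\delta,\lambda_++C\delta]$. The remaining \emph{bulk}
eigenvalues lie in $[-Cw,Cw]$.

\subsection{Reduction to the head eigenvalues}

Let $U$ contain the top $k$ eigenvectors, and put
\[
D=\operatorname{diag}(x_i),\quad \Pi=I_n-UU^\top,\quad A=\Phi^\top U,\quad
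V=\Lambda^{1/2}AD^{-1/2},\quad \xi=\sqrt{k/n}\,D^{-1/2}U^\top y .
\]
Then
\begin{equation}\label{eq:frame}
\|\Phi^\top\Pi\|\lesssim w,\quad A^\top A=I_k+O(\delta),\quad
\Lambda A=AD+O(\delta),\quad V^\top V=I_k+O(w).
\end{equation}
The first bound follows from $\Phi\Lambda\Phi^\top\Pi=(K-aI_n-E)\Pi=O(w)$. The
second follows because $A$ is square and
$AA^\top=\Phi^\top\Phi-\Phi^\top\Pi\Phi$. For the last two, multiply
$\Phi\Lambda A+EU=UD$ on the left by $\Phi^\top$ and by $U^\top$.

We have $\xi=\sqrt kV^\top\beta_H^\star+\sqrt{k/n}\,D^{-1/2}U^\top\varepsilon$.
Let $V_0$ be the orthogonal polar factor of $V$, and put
$\xi^0=\sqrt kV_0^\top\beta_H^\star$. This vector is standard Gaussian and
independent of the design and the spikes, and
\begin{equation}\label{eq:xi}
\|\xi-\xi^0\|=O_\PP(\delta\sqrt k),\qquad
\|V\xi/\sqrt k-\beta_H^\star\|=O_\PP(\delta).
\end{equation}
For a real function $h$, write
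\[
\widehat\beta_h=\frac{X^\top h(K)y}n,\quad e_h(x)=1-xh(a+x),\quad
\alpha=\frac{h(K)y}{\sqrt n},\quad
u=\sqrt k\,V^{-1}\Lambda^{1/2}\Phi^\top\Pi\alpha .
\]

\begin{lemma}[Loss reduction]\label{lem:reduction}
Simultaneously for all $h$, the head and tail parts of
$\Risk(\widehat\beta_h)=\Risk_H+\Risk_T$ satisfy
\begin{equation}\label{eq:head}
\Risk_H^{1/2}=(1+O(\delta))
\Bigl\{\frac1k\sum_ix_i(e_h(x_i)\xi_i-u_i)^2\Bigr\}^{1/2}+O_\PP(\delta)
\end{equation}
and $\|u\|^2/k\lesssim w^2\|\alpha\|^2\asymp\Risk_T$. Consequently,
\begin{equation}\label{eq:crude}
\frac1k\sum_ie_h(x_i)^2\xi_i^2\lesssim\Risk(\widehat\beta_h)+O_\PP(\delta^2).
\end{equation}
If $|h|\le H$ on the spectrum of $K$, then
\begin{equation}\label{eq:bounded}
\Risk(\widehat\beta_h)^{1/2}=(1+O(\delta))
\Bigl\{\frac1k\sum_ix_ie_h(x_i)^2\xi_i^2\Bigr\}^{1/2}+O_\PP(\delta+wH).
\end{equation}
\end{lemma}

\begin{proof}
The head of $\widehat\beta_h$ is
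$\Lambda^{1/2}\Phi^\top\alpha=V\{\xi-e_h(D)\xi+u\}/\sqrt k$. Subtract
$\beta_H^\star$ and use \eqref{eq:xi}, whose error does not involve $h$. By
\eqref{eq:frame}, $\Lambda^{1/2}V=AD^{1/2}+O(\delta)$, so
$\|\Lambda^{1/2}Vv\|=(1+O(\delta))\|D^{1/2}v\|$ for all $v$. This proves
\eqref{eq:head}. The tail loss is $\alpha^\top K_2\alpha$, so the next claim
follows from \eqref{eq:event} and \eqref{eq:frame}. The triangle inequality and
$\|y\|^2/n=O_\PP(1)$ give the last two statements.
\end{proof}

\subsection{Local distribution of the head eigenvalues}

A polynomial of degree $o(k)$ can oscillate on almost the scale of the
eigenvalue spacing, so weak convergence of the spectrum is not enough. We use
estimates of Wegner and Minami type, proved by the resampling argument of
\citet{cgk}. Extend $\rho$ continuously to $\R$, as a constant on each side of
$I$, and call the extension $\bar\rho$.

\begin{lemma}[Eigenvalue counts]\label{lem:counts}
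There is a deterministic $\epsilon_n\downarrow0$ such that, for every interval
$J\subset I^+$, the count $N_J=\#\{i:x_i\in J\}$ satisfies
\[
\E N_J\le\bar N_J,\qquad \E N_J(N_J-1)\le\bar N_J^2,\qquad
\bar N_J:=(1+\epsilon_n)k|J|\sup_J\bar\rho .
\]
In particular, $N_2(s):=\#\{(i,j):i\ne j,\ |x_i-x_j|\le s\}$ satisfies
$\E N_2(s)\lesssim k^2s$ for $0<s\le1$.
\end{lemma}

\begin{proof}
By \eqref{eq:frame}, $\sum_jA_{ji}^2=1+O(\delta)$ and
$\sum_j(\lambda_j-x_i)^2A_{ji}^2=O(\delta^2)$. Uniform continuity of $\bar\rho$
then gives $\sum_jA_{ji}^2/\rho(\lambda_j)\ge1/\{(1+\epsilon_n)\bar\rho(x_i)\}$.
With $\phi_j$ the $j$th column of $\Phi$, it follows that
\[
N_J\le(1+\epsilon_n)\bigl(\sup\nolimits_J\bar\rho\bigr)\sum_{j\le k}Y_j,
\qquad
Y_j=\frac{\phi_j^\top\mathbf 1_J(K-aI_n)\phi_j}{\rho(\lambda_j)} .
\]

We now use spectral averaging \citep{simon}: for symmetric $K_0$ and
$\phi\ne0$,
\[
\int_\R\phi^\top\mathbf 1_J(K_0+\lambda\phi\phi^\top)\phi\,d\lambda\le|J|.
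\]
Indeed, $G_\lambda(z)=\phi^\top(K_0+\lambda\phi\phi^\top-z)^{-1}\phi$ equals
$\{\lambda+1/G_0(z)\}^{-1}$, so $\int\Im G_\lambda(z)\,d\lambda=\pi$ for
$\Im z>0$. Stieltjes inversion and Fatou's lemma give the bound. Hence the mean
of $Y_j$ given the other spikes is at most $|J|$, which proves the first claim.

Let $N_J^{(j)}$ be the count after $\lambda_j$ is replaced by an independent
copy. Rank-one interlacing gives $N_J-1\le N_J^{(j)}$. Given the other spikes,
$Y_j$ and $N_J^{(j)}$ are independent. So
$\E Y_j(N_J-1)_+\le|J|\,\E N_J$, which proves the second claim. For the last,
choose $O(1/s)$ intervals of length at most $2s$ such that every pair of points
of $I^+$ within distance $s$ lies in one of them.
\end{proof}

\begin{lemma}[Equidistribution above the spacing scale]\label{lem:equi}
Let $1\le v_n=o(k)$. Uniformly over functions $F:I^+\to[0,1]$ of total
variation at most $v_n$,
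\[
\frac1k\sum_i\xi_i^2F(x_i)=\int_IF\rho+o_\PP(1).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:xi} we may replace $\xi$ by $\xi^0$. Split $I^+$ into
$\ell=\lceil\sqrt{v_nk}\rceil=o(k)$ equal cells $J_l$. Let $N_l$ and $\bar N_l$
be as in Lemma~\ref{lem:counts}, and put $p_l=\int_{J_l\cap I}\rho$. Then
$\sum_lN_l=k$, $\bar N_l\ge kp_l$, and $\sum_l\bar N_l=(1+o(1))k$. Therefore
\[
\E\sum_l\frac{(N_l-\bar N_l)^2}{\bar N_l}
\le2\sum_l\bar N_l+\ell-2k=o(k),
\]
and Cauchy--Schwarz gives $\E\sum_l|N_l-kp_l|=o(k)$. The sums
$T_l=\sum_{x_i\in J_l}(\xi_i^0)^2$ satisfy
$\E\sum_l|T_l-N_l|\le\sqrt{2\ell k}=o(k)$. For each admissible $F$, the error
in the statement is at most
\[
\sum_l|T_l/k-p_l|+\sum_lp_l\operatorname*{osc}_{J_l}F
\le o_\PP(1)+Cv_n/\ell=o_\PP(1).\qedhere
\]
\end{proof}

\subsection{Case I: The one-third law}

An oracle could try to make $h$ large on the bulk, so that $u$ cancels the head
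error in \eqref{eq:head}. The next lemma rules this out. It is the only place
where $S_k=o(k)$ is used.

\begin{lemma}[The bulk cannot repair the head]\label{lem:bulk}
Suppose that $S_k=o(k)$ and $1\le m=o(k)$. Uniformly over real polynomials $h$
of degree less than $m$,
\[
\Risk(\widehat\beta_h)\ge\int_Ix\min\{e_h(x)^2,1\}\rho(x)\,dx-o_\PP(1).
\]
\end{lemma}

\begin{proof}
Condition also on the spikes. As $h$ varies, $u$ ranges over a linear space
$\mathcal U$ of dimension at most $m$, which depends on $y$ only through
$\Pi y$. Fix $T,\epsilon>0$. Let $\mathcal B$ be the event that, for some
polynomial $f$ of degree at most $m$ and some $u\in\mathcal U$,
\[
\frac1k\sum_ix_i(f(x_i)\xi_i-u_i)^2
<\frac1k\sum_ix_i\min\{f(x_i)^2\xi_i^2,T\}-\epsilon .
\]
Let $U_B$ be an orthonormal basis of the bulk and put $\xi'=U_B^\top y/\sigma$.
The event $\mathcal B$ is determined by $(\xi,\xi')$. We first bound it under
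the reference law $\PP_0$ that makes this vector standard Gaussian.

\emph{The reference law.}
Condition on $\xi'$ and all $|\xi_i|$, so that the signs of the $\xi_i$ are
independent and uniform. Choose a right-continuous step function $\varphi$,
with a fixed number $n_\varphi$ of jumps, such that
\[
0\le\min\{v^2,2T\}-\varphi(v)\le\epsilon/(4\lambda_+).
\]
The array $\{\varphi(\pm f(x_i)|\xi_i|-u_i)\}_{i,\pm}$ is determined by which of
$2kn_\varphi$ half-spaces contain $(f,u)$. This point lies in a space of
dimension at most $2m+1$. By Sauer's lemma, the number of possible arrays is at
most $\{2ekn_\varphi/(2m+1)\}^{2m+1}=\exp\{o(k)\}$.

For real $v$ and $u$,
\[
\tfrac12\min\{(v-u)^2,2T\}+\tfrac12\min\{(v+u)^2,2T\}\ge\min\{v^2,T\}.
\]
So on $\mathcal B$, for one of the arrays, the average
$k^{-1}\sum_ix_i\varphi(f(x_i)\xi_i-u_i)$ falls at least $\epsilon/2$ below its
mean over the signs. Hoeffding's inequality and a union bound give
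$\PP_0(\mathcal B)\le\exp(-ck)$, with $c=c(T,\epsilon)>0$.

\emph{Change of measure.}
Under the true law, $(\xi,\xi')$ is centered Gaussian with some covariance
$\mathcal C$. By \eqref{eq:frame},
\[
\tr\mathcal C=\|V\|_F^2+O(k^2/n)+n-k
+\frac n{k\sigma^2}\|U_B^\top\Phi\Lambda^{1/2}\|_F^2
=n+o(k)+O(S_k).
\]
The vector $(\xi,\xi')$ is a linear image of the standard Gaussian vector
$(\sqrt k\beta_H^\star,U_B^\top\varepsilon/\sigma)$, plus independent noise. The
linear map is block triangular with diagonal blocks $V^\top$ and $I_{n-k}$.
Hence $\log\det\mathcal C\ge\log\det(V^\top V)\ge-o(k)$, and
\[
\operatorname{KL}(\PP\,\|\,\PP_0)
=\tfrac12(\tr\mathcal C-n-\log\det\mathcal C)=o(k).
\]
The data-processing bound
$\PP(\mathcal B)\le\{\operatorname{KL}(\PP\,\|\,\PP_0)+\log2\}
/\log\{1/\PP_0(\mathcal B)\}$ now gives $\PP(\mathcal B)\to0$, uniformly in the
spikes.

\emph{Conclusion.}
Off $\mathcal B$, take $f=e_h$ and use
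$\min\{f^2\xi_i^2,T\}\ge\min\{f^2,1\}\xi_i^2-(\xi_i^2-T)_+$. By \eqref{eq:xi},
$k^{-1}\sum_i(\xi_i^2-T)_+$ converges in probability to a constant that
vanishes as $T\to\infty$. The function $x\min\{e_h(x)^2,1\}$ is bounded on
$I^+$ and has total variation $O(m)$, so Lemma~\ref{lem:equi} applies. Insert
these bounds in \eqref{eq:head}, and then let $T\to\infty$ and
$\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The endpoint has $e_h(x)=b/(x+b)$, and its $h$ is bounded on the spectrum. Its
loss tends to $B_\nu$ by \eqref{eq:bounded} and Lemma~\ref{lem:equi}.

For $r\in\cP_{m_n'}$, let $P$ be as in \eqref{eq:error}. It has only real zeros
and $P(0)=0$. Since $b/(x+b)\le1$, we have
$\min\{e_h^2,1\}\ge b^2F_P/(x+b)^2$. Lemma~\ref{lem:bulk} gives, uniformly in
$r$,
\[
\Risk(\widehat\beta_{\nu,r})\ge B_\nu\int_IF_PW_\nu-o_\PP(1).
\]
Proposition~\ref{prop:broad} now proves the lower bound in (b). If
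$r\in\cP_m(M)$ with $m\ge m_n$, then $P$ has at least $m_n$ zeros within
distance $2M$ of every point of $I$. Approximate $W_\nu$ from below by step
functions and apply Theorem~\ref{thm:ineq}. This gives
$\int F_PW_\nu\ge1/3-o(1)$ uniformly, which is the lower bound in (a).

For the upper bounds, put $z=x+b$, $g(z)=-b/x$, and $W(z)=x^3\rho(x)/z^2$ on
$I+b$, with $W=0$ elsewhere. By \eqref{eq:error},
\[
\int_Ixe_h^2\rho=\int(g-r)^2W,\qquad \int g^2W=B_\nu .
\]
Take $q(z)=-z$ for odd $m$ and $q(z)=-z(M-z)$ for even $m$. In both cases
$q'(0)<0$, and $g/q$ is continuous and positive on $I+b$. Approximate it
uniformly there by a polynomial $G$ that is positive on $[b/2,M]$.

Given $\epsilon>0$, Lemma~\ref{lem:extremal} then supplies deterministic
$r_m\in\cP_m(M)$ with positive zeros and
$\limsup_m\int(g-r_m)^2W\le B_\nu/3+\epsilon$. The reciprocals of these zeros
are the step sizes. The $r_m$ are uniformly bounded on $[b/2,M]$, which
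contains the spectrum of $K-\nu I_n$. Thus $h$ is bounded on the spectrum of
$K$, and $xe_h^2$ is bounded on $I^+$ with total variation $O(m)$. Apply
\eqref{eq:bounded} and Lemma~\ref{lem:equi} at $m=m_n$.
\end{proof}

\subsection{Case II: The consistency threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $\epsilon_n\to0$ be any positive sequence, and put $s=\epsilon_n^{1/4}/k$.
Take $|b|\ge\gamma$ and $r\in\cP_m$ with $m\le(1-\gamma)k$. Let $\mathcal G$ be
the subset of $[0,2\lambda_+]$ where $|1-P|\le\epsilon_n$, with $P$ from
\eqref{eq:error}. In each component of $\mathcal G$, count separately the first
eigenvalue, the gaps of length at most $s$, and the longer gaps.
Lemmas~\ref{lem:level} and~\ref{lem:counts} give
\[
\#\{i:x_i\in\mathcal G\}\le m+1+N_2(s)+|\mathcal G|/s\le(1-\gamma)k+o_\PP(k),
\]
uniformly in $r$ and $b$.

By \eqref{eq:xi}, there is $c_\gamma>0$ such that, with probability tending to
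one, at most $\gamma k/4$ indices have $|\xi_i|\le c_\gamma$. So at least
$\gamma k/4$ indices have both $x_i\notin\mathcal G$ and $|\xi_i|>c_\gamma$. At
these indices, $|e_h(x_i)|\ge\gamma\epsilon_n/(\gamma+2\lambda_+)$. Hence
\[
\inf_{b,r}\frac1k\sum_ie_h(x_i)^2\xi_i^2\gtrsim\epsilon_n^2
\]
with probability tending to one. As $\epsilon_n$ may vanish arbitrarily slowly,
the infimum is $\Omega_\PP(1)$. Now use \eqref{eq:crude}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
By Lemma~\ref{lem:counts}, the $x_i$ are almost surely distinct, and
$\Xi=k^{-2}\sum_{i\ne j}|x_i-x_j|^{-1/2}$ has bounded mean. Let
$n_i(s)=\#\{j\ne i:|x_j-x_i|\le s\}$. Then
$n_i(s)^2\le N_2(2s)\le\Xi k^2\sqrt{2s}$, so
\begin{equation}\label{eq:energy}
\max_i\sum_{j\ne i}\log^+\frac1{|x_i-x_j|}
=\max_i\int_0^1n_i(s)\frac{ds}s=O_\PP(k).
\end{equation}
Add the node $x_0=-b$, and put
\[
\ell=1+\Bigl\lceil\frac k{\sqrt{\log(1/w)}}\Bigr\rceil=o(k),\qquad
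\Theta(x)=\prod_{i=0}^k(x-x_i),\qquad c_i=\frac{x_i^{-\ell}}{\Theta'(x_i)} .
\]
Let $d$ be one third of the smallest gap between nodes, and let
$|c_*|=2d^{-1}\sum_i|c_i|$. The polynomial
\[
q(x)=\Theta(x)\Bigl\{c_*+\sum_{i=0}^k\frac{c_i}{x-x_i}\Bigr\}
\]
has degree $k+1$ and satisfies $q(x_i)=x_i^{-\ell}$. At each point $x_i\pm d$,
the expression in braces has the sign of $c_*$. So $q$ changes sign on each of
the $k+1$ disjoint intervals $[x_i-d,x_i+d]$, and all its zeros are real.
Choose the sign of $c_*$ so that $q(x_0)q(x_0+d)<0$. Then all its zeros exceed
$-b$.

Define $r(x+b)=-bx^{\ell-1}q(x)$. This polynomial has degree $k+\ell$, positive
zeros, and $r(0)=1$. Its associated $P=x^\ell q$ equals $1$ at every $x_i$, so
$e_h(x_i)=0$ and $h(a+x_i)=1/x_i$ for $1\le i\le k$. By \eqref{eq:energy},
$1/d$ and all $1/|\Theta'(x_i)|$ are at most $\exp\{O_\PP(k)\}$. On the bulk we
therefore have
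\[
|r(x+b)|\le(C'w)^{\ell-1}\exp\{O_\PP(k)\}=o_\PP(1).
\]
Thus $h$ is bounded on the spectrum with probability tending to one, and
\eqref{eq:bounded} gives loss $O_\PP(\delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(c)]
With the stated step $\eta$, we have $e_h(x)=(1-\eta x)^m$ and
$h(a+x)=\eta\sum_{j<m}(1-\eta x)^j$. Take
$m=\lceil2\log(1/\delta)/(\eta\lambda_-)\rceil$. Then $|e_h(x_i)|\le\delta$.
Since $mw\to0$, also $|h|\le\eta m(1+C\eta w)^m\lesssim\log(1/\delta)$ on the
spectrum. Apply \eqref{eq:bounded}.
\end{proof}

\end{document}
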